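# Scaling-Law Analysis of Lion: From SignSGD to Two Momentum Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) derived a three-regime scaling law for SignSGD in linear regression with power-law spectra. Their proof assumes that an iterate never leaves the region where the expected sign is linear. We remove this assumption and extend the law to the two-parameter Lion family, which contains SignSGD, Signum and Nesterov sign descent. The bounds hold for the discrete algorithm and for all source and capacity exponents. Their constants stay bounded as the momentum coefficients tend to one. We then determine the optimal data-scaling exponent of Lion at a constant learning rate, among runs that outlast the momentum transient. Whenever the capacity exponent exceeds two, it is strictly larger than that of SignSGD. On sufficiently hard tasks it also exceeds the exponent recently obtained for SignSGD with learning-rate decay.

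## 1 Introduction

Sign-based optimizers are usually run with momentum. Signum (Bernstein et al., 2018) has one momentum coefficient, and *Lion* (Chen et al., 2023) has two:

$$\boldsymbol\theta_{k+1}=\boldsymbol\theta_k-\eta\,\mathrm{sgn}\big(\mu_1\mathbf m_k+(1-\mu_1)\mathbf g_k\big),\qquad \mathbf m_{k+1}=\mu_2\mathbf m_k+(1-\mu_2)\mathbf g_k. \tag{1}$$

Scaling theory has concentrated on SignSGD, the case $\mu_1=\mu_2=0$. Xiao et al. (2024) derive its high-dimensional risk curves, and Kim et al. (2026) study it with random features. Li et al. (2026) obtain the law that we strengthen, and leave momentum open. Their sequel (Z. Wang et al., 2026) treats learning-rate schedules through an SDE model, again without momentum.

With momentum, the response of the sign to Gaussian noise has been computed by Kosson et al. (2023) and Dang et al. (2026), and Paquette et al. (2026) study Muon at fixed momentum. The closest result is that of J.-N. Wang et al. (2026) for momentum SGD without the sign. They show that Nesterov's look-ahead lowers the noise floor, and our noise term contains an analogue of theirs.

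To change a scaling exponent, momentum must grow with the data budget. The sharp coordinates then behave as nonlinear oscillators that can spend most of their time outside the linear region. We analyze these dynamics directly.

## 2 Setup and main results

**Notation.** The symbols $\asymp,\lesssim,\gtrsim$ hide constants, and $c,C$ denote small and large constants. All of these depend only on Assumption 2.1 and on the number $\kappa_0$ in Theorem 3.1.

**Feature-space linear regression.** We use the model of Li et al. (2026), in dimension $d\le\infty$. The excess risk and the stochastic gradient at batch size $B\ge1$ are

$$\mathcal L(\boldsymbol\theta)=\tfrac12(\boldsymbol\theta-\boldsymbol\theta^*)^\top\mathbf H(\boldsymbol\theta-\boldsymbol\theta^*),\qquad \mathbf g_k=\mathbf H(\boldsymbol\theta_k-\boldsymbol\theta^*)+\boldsymbol\xi_k,$$

with independent $\boldsymbol\xi_k\sim\mathcal N(\mathbf 0,\mathbf H/B)$. We run (1) from $\boldsymbol\theta_0=\mathbf m_0=\mathbf 0$, with $0\le\mu_1\le\mu_2<1$.

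**Assumption 2.1** (Power laws). $\mathbf H=\mathrm{diag}(\lambda_j)$, where $\lambda_j\asymp j^{-\beta}$ and $\lambda_j|\theta_j^*|^2\asymp j^{-\alpha}$ for some $\alpha,\beta>1$. We write $s=(\alpha-1)/\beta$.

**Momentum scales.** Define

$$\tau=\frac1{1-\mu_2},\qquad \kappa=\frac{1-\mu_2}{1-\mu_1},\qquad \Lambda=\min\{\tau,\kappa^2\tau^2\},\qquad h=\eta\sqrt{\Lambda B},\qquad T=hk.$$

Here $\tau$ is the memory length, $\Lambda$ is the effective number of averaged gradients, and $T$ is the intrinsic time. Signum ($\mu_1=\mu_2$) has $\kappa=1$. Nesterov sign descent ($\mu_1=\mu_2^2$) has $\kappa=1/(1+\mu_2)$. Lion's default $(0.9,0.99)$ has $\kappa=0.1$.

Finally, let $\overline{\mathcal L}_k$ be the average of $\mathbb E\mathcal L(\boldsymbol\theta_t)$ over $k\le t<k+N$, where $N=\lceil C'\tau\rceil$ for a large constant $C'$.

## 3 Scaling law for the loss dynamics of Lion

The law is

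$$\mathcal F_k=\underbrace{T^{-2s}}_{\text{signal learning}}+\underbrace{\mathbf 1_{\alpha<\beta}\,(\eta k)^{-\frac{2(\alpha-1)}{\beta-\alpha}}}_{\text{unfinished burn-in}}+\underbrace{\mathcal N_k}_{\text{noise}}+\underbrace{\eta^2}_{\text{oscillation}},$$

$$\mathcal N_k=\frac1B\sum_{j=1}^d\min\Big\{hT\lambda_j,\ h\sqrt{\lambda_j},\ \kappa+\eta\sqrt{B\lambda_j}\Big\}.$$

**Theorem 3.1** (Scaling law for Lion). *Fix $\kappa_0>0$. If $\eta k\le c$, then $\mathcal L(\boldsymbol\theta_k)\asymp1$. Suppose instead that*

$$\eta k\ge C,\qquad k\ge C\tau\log(2\tau),\qquad d\ge C\big(T^{2/\beta}+\mathbf 1_{\alpha<\beta}(\eta k)^{2/(\beta-\alpha)}\big). \tag{2}$$

- *(Lower bound) $\overline{\mathcal L}_k\gtrsim\mathcal F_k$. If $\mathcal F_k\ge C\eta^2\tau^2$, then also $\mathbb E\mathcal L(\boldsymbol\theta_k)\gtrsim\mathcal F_k$.*
- *(Upper bound) If $\kappa\ge\kappa_0$ or $\eta\sqrt B\le c$, then for every $t\in[k,2k]$,*

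$$\mathbb E\mathcal L(\boldsymbol\theta_t)\lesssim\mathcal F_k+\mathbf 1_{\kappa>3/5}\,\eta^2\tau .$$

*For $\beta>2$, the noise term satisfies*

$$\mathcal N_k\asymp\frac{\eta}{\sqrt B}+\frac1B\min\big\{h,\ \kappa^{1-2/\beta}h^{2/\beta}\big\}. \tag{3}$$

The proof is in Appendix B. The main special cases are as follows.

- **SignSGD.** Here $\tau=\kappa=\Lambda=1$. For $\alpha\ge\beta>2$ we get $\mathcal F_k\asymp(\eta\sqrt Bk)^{-2s}+\eta/\sqrt B+\eta^2$. This is the law in Theorem 3.1 of Li et al., now proved without their Assumption F.3.
- **Nesterov sign descent.** The bounds match for every $\eta$, $B$ and $\mu_2$ satisfying (2), because $\kappa>3/5$ forces $\tau<3$.
- **Signum.** The bounds match whenever $h\lesssim1$, because then $\eta^2\tau\lesssim h/B\lesssim\mathcal N_k$.
- **Lion with $\kappa\le3/5$.** For $\eta\sqrt B\le c$, the bounds match uniformly in both momenta. Once $h>\kappa$, the second term of (3) grows only as $h^{2/\beta}$.

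Some averaging is necessary in the lower bound, even for SignSGD. Let $\theta_j^*=1$ for all $j$, and let $1/\eta\le k$ be even integers. Then $\mathbb E\mathcal L(\boldsymbol\theta_k)\to0$ as $B\to\infty$.

**Theorem 3.2** (Data scaling). *Let $\beta>2$ and $d=\infty$. Let $\mathcal E^*(D)$ be the infimum of $\overline{\mathcal L}_K$ over all hyperparameters such that $BK\le D$ and (2) holds at $k=K$. For large $D$,*

$$D^{-\frac{2s}{2s+1-g}}\lesssim\mathcal E^*(D)\lesssim D^{-\frac{2s}{2s+1-g}}\log D,\qquad g=\min\Big\{\frac{\beta-2}{2\beta-2},\frac\alpha\beta\Big\}>0.$$

*The upper bound is also attained by the last iterate, with $B=1$.*

The constant-step exponent of SignSGD is $2s/(2s+1)$, so the improvement is strict for every $s$.

With decay, Z. Wang et al. (2026) obtain $\min\{2s,\,s\beta/(s\beta+1)\}$ in their SDE model, and show that it is optimal among their admissible schedules. The second entry is the minimax exponent, which we do not reach. However, for $s<\min\{\frac{\beta-2}{4\beta-4},\frac1\beta\}$ we have $g>2s$, and constant-step Lion has the larger exponent. For example, take $\alpha=3/2$ and $\beta=4$:

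| Method | Data-scaling exponent |
|---|---|
| SignSGD, constant step | $1/5$ |
| SignSGD, best admissible schedule | $1/4$ |
| Lion, constant step | $3/11$ |

# Appendix

## A Proof intuition

Coordinate $j$ has the relaxation time $\rho=1/(h\sqrt{\lambda_j})$.

**Flat coordinates ($\rho\gg\tau$).** The momentum buffer forgets faster than the iterate moves. We compare the true signs with signs of a Gaussian process that does not depend on the iterates.

**Sharp coordinates ($\rho\lesssim\tau$).** The iterate can overshoot. We use an energy consisting of a quadratic term and a smoothed absolute value. Energies of this type are known for Lion (Chen et al., 2024) and for second-order sigma–delta quantizers (Yılmaz, 2002). Noise feeds the energy mainly while the argument of the sign is near zero. Two correction terms record that an energetic trajectory crosses this zone quickly.

The last-exit and drift arguments follow the general methods of Lindley (1952) and Hajek (1982).

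## B Derivation of the scaling law

### B.1 Analysis of the training dynamics

Fix $j$, and put $\mu=\mu_2$, $\varepsilon=1/\tau$ and $b=\kappa\mu_1=\kappa-\varepsilon$. Rescale by

$$x_t=\frac{\theta_t^{(j)}-\theta_j^*}{\eta},\qquad v_t=\frac{m_t^{(j)}}{\varepsilon\lambda_j\eta},\qquad \nu=\frac1{\eta\sqrt{\lambda_jB}},\qquad \rho=\frac{\nu}{\sqrt\Lambda}.$$

With independent standard Gaussians $z_t$, update (1) becomes

$$\sigma_t=\mathrm{sgn}(x_t+bv_t+\nu z_t),\qquad x_{t+1}=x_t-\sigma_t,\qquad v_{t+1}=\mu v_t+x_t+\nu z_t .$$

We write $\|\cdot\|_p$ for the $L^p$ norm, and $\langle\cdot\rangle$ for the expectation averaged over $k\le t<k+N$. Constants may depend on a fixed moment order $p$.

Set $G_t=1+b\tau(1-\mu^t)$, $w_{t,t}=1/G_t$, and $w_{t,i}=b\mu^{t-1-i}/G_t$ for $i<t$. These weights sum to one, and

$$\sigma_t=\mathrm{sgn}(\bar x_t+\zeta_t),\qquad \bar x_t=\sum_{i\le t}w_{t,i}x_i,\qquad \zeta_t=\nu\sum_{i\le t}w_{t,i}z_i .$$

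Let $t_0=\lceil\tau\rceil$. Call the coordinate *flat* if $\rho\ge C_0\tau$, and *sharp* otherwise, where $C_0$ is a large constant. The six lemmas below are proved in Appendix D.

**Flat coordinates.** The constants in the next two lemmas do not depend on $C_0$ once it is large.

**Lemma B.1.** *For a flat coordinate and $t\ge1$,*

$$\|x_t\|_2+\|\bar x_t\|_2\lesssim|x_0|\big(e^{-ct/\rho}+\mathbf 1_{|x_0|>ct}\big)+\sqrt{\Lambda\min\{t,\rho\}}.$$

**Lemma B.2.** *Let $2t_0\le m\le t$ and $X=\Lambda+\max_{t-m\le i\le t}(\|x_i\|_2+\|\bar x_i\|_2)$. Then*

$$|\mathbb Ex_t-\mathbb Ex_{t-m}|\le CmX/\rho,\qquad \|x_t\|_2\ge c\sqrt{\Lambda m}-CmX/\rho .$$

**Sharp coordinates.** Put $y=x+bv$ and $q=\kappa x-\varepsilon y$. With a prime marking the next step,

$$\sigma=\mathrm{sgn}(y+\nu z),\quad x'=x-\sigma,\quad y'=y+q-\sigma+b\nu z,\quad q'=\mu q-b(\sigma+\varepsilon\nu z). \tag{4}$$

Let $F(y)=\mathbb E|y+\nu z|-\mathbb E|\nu z|$. This function is convex and 1-Lipschitz. Its derivative $\varphi=\varphi(y)$ is the conditional mean of $\sigma$, and

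$$|\varphi|\asymp\frac{|y|}{\nu+|y|},\qquad F(y)\asymp y\varphi\asymp\frac{y^2}{\nu+|y|},\qquad y^2\lesssim F^2+\nu F. \tag{5}$$

Define $I=\kappa x^2+F(y)$ and

$$n=1+\nu,\quad S=1+\kappa\nu,\quad \bar S^2=S^2+\tau\mathbf 1_{\kappa>3/5},\quad V_*=\bar S^2\min\{\tau,\ \bar S^2+n+1/\kappa\}.$$

For a sharp coordinate,

$$\nu^2\lesssim\tau^3,\qquad S\le n\lesssim\kappa\tau^2,\qquad b\nu\ge S/4\ \text{ unless }S\lesssim1. \tag{6}$$

For the last claim, note that $b<\kappa/2$ implies $\kappa<2\varepsilon$, and hence $\kappa\nu\lesssim\kappa^2\tau^2\lesssim1$.

The remaining lemmas concern sharp coordinates at times $t,k\ge C(|x_0|+\tau\log2\tau)$.

**Lemma B.3** (Confinement). *There is $C_1$ such that, for every fixed $p$,*

$$\|x_t\|_p\lesssim\tau,\qquad\|y_t\|_p\lesssim\kappa\tau^2,\qquad \mathbb P(|y_t|>C_1\kappa\tau^2)\lesssim(\nu^2/\tau^3)^p .$$

**Lemma B.4** (Energy). *There are constants $\tau_0,\nu_0$ with the following property. If $\tau\ge\tau_0$, and $\kappa\ge\kappa_0$ or $\nu\ge\nu_0$, then $\|I_t^2+nI_t+x_t^2\|_4\lesssim V_*$.*

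**Lemma B.5** (Large noise). *There is $C_2\ge\nu_0$ with the following property. Suppose $\tau\ge\tau_0$ and $\kappa\nu\ge C_2$, and either $\kappa\le3/5$ or $\nu\ge\sqrt\tau$. Then*

$$\mathbb Ex_t^2\lesssim\min\{\kappa\nu^2,\nu\sqrt\Lambda\}\lesssim\langle x^2\rangle .$$

**Lemma B.6** (Small noise). *Under the hypotheses of Lemma B.4, suppose $\kappa\le3/5$ and $\kappa\nu\le C_2$. Then $\mathbb Ex_t^2\lesssim n$. If also $\nu\ge C$, then $\mathbb Ex_t^2\gtrsim\nu$.*

### B.2 The law for one coordinate

Define the floor and the transient by

$$f=1+\min\{\Lambda k,\ \nu\sqrt\Lambda,\ \nu+\kappa\nu^2\},\qquad \Pi=x_0^2\big(e^{-ck/\rho}+\mathbf 1_{|x_0|>ck}\big).$$

**Proposition B.7.** *Let $k\ge C\tau\log2\tau$.*

1. *If $\kappa\ge\kappa_0$ or $\nu\ge\nu_0$, then $\mathbb Ex_t^2\lesssim\Pi+f+\tau\mathbf 1_{\kappa>3/5}$ for $t\in[k,2k]$.*
2. *Always $\langle x^2\rangle\gtrsim1$. If $\rho\ge Ck$ or $|x_0|\ge4k$, then $\langle x^2\rangle\gtrsim x_0^2$.*
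3. *If $\kappa\le3/5$ or $\nu\ge\sqrt\tau$, then $f\lesssim\langle x^2\rangle+\Pi$.*

*Proof.* Each step has length one. This gives $x_t^2+x_{t+1}^2\ge1/2$. It also proves claim 1 when $|x_0|>ck$, and claim 2 when $|x_0|\ge4k$.

*Flat coordinates.* Here $\kappa\rho\ge1$, so $f\asymp\Lambda\min\{k,\rho\}$. Claim 1 is Lemma B.1.

If $\rho\ge Ck$, apply Lemma B.2 with $m=t\in[k,2k]$ and $X\lesssim|x_0|+\sqrt{\Lambda k}$. Adding the two resulting lower bounds on $\|x_t\|_2$ gives $\|x_t\|_2\gtrsim|x_0|+\sqrt{\Lambda k}$. This proves claims 2 and 3 in that case.

Otherwise, for claim 3 we may assume $\Pi\le f$. Then $X\lesssim\sqrt{\Lambda\rho}$ throughout $[k/2,2k]$. Take $m=\lfloor c'\rho\rfloor\le k/2$ with $c'$ small, and fix $C_0$ so that $m\ge2t_0$. Lemma B.2 gives $\|x_t\|_2\gtrsim\sqrt{\Lambda\rho}$.

*Sharp coordinates.* Here $\rho\le k$ and $f\lesssim\tau^2$. If $|x_0|>ck$, then $f\lesssim\Pi$, so assume $|x_0|\le ck$. If $\tau<\tau_0$, then $f\asymp1$ and Lemma B.3 suffices. Let $\tau\ge\tau_0$.

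For $\kappa\le3/5$, apply Lemma B.5 or Lemma B.6, noting that $f\asymp n$ when $\kappa\nu\le C_2$. For $\kappa>3/5$, Lemma B.4 gives $\mathbb Ex_t^2\lesssim\sqrt\tau\,\bar S\lesssim\tau+f$. Claim 3 then follows from Lemma B.5 if $\kappa\nu\ge C_2$, and from $f\asymp1$ otherwise. ∎

### B.3 Total loss

*Proof of Theorem 3.1.* One step changes $\sqrt{\mathcal L}$ by at most $\eta\sqrt{\mathrm{tr}\,\mathbf H/2}\lesssim\eta$. Since $\mathcal L(\mathbf 0)\asymp1$, the burn-in claim follows. The same estimate derives the last-iterate lower bound from the averaged one.

We have $\mathcal L=\frac12\sum_j\lambda_j\eta^2(x^{(j)})^2$. Substituting the definitions gives

$$\sum_j\lambda_j\eta^2f_j\asymp\eta^2+\mathcal N_k .$$

Moreover, $\lambda_j\eta^2x_0^2\asymp j^{-\alpha}$, $k/\rho_j\asymp Tj^{-\beta/2}$ and $|x_0|\asymp j^{(\beta-\alpha)/2}/\eta$. Let $\mathcal S$ be the sum of the first two terms of $\mathcal F_k$. Then

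$$\sum_j\lambda_j\eta^2\Pi_j\lesssim\sum_jj^{-\alpha}e^{-cTj^{-\beta/2}}+\sum_{j:\ j^{(\beta-\alpha)/2}\ge c\eta k}j^{-\alpha}\lesssim\mathcal S .$$

The last sum is empty if $\alpha\ge\beta$. Since $\eta\sqrt B\le c$ implies $\nu_j\ge\nu_0$ for all $j$, claim 1 of Proposition B.7 proves the upper bound.

Summing claim 2 and using the condition on $d$ gives $\overline{\mathcal L}_k\gtrsim\eta^2+\mathcal S$. By claim 3, the sum of $\lambda_j\eta^2f_j$ over the coordinates it covers is $\lesssim\overline{\mathcal L}_k+\mathcal S\lesssim\overline{\mathcal L}_k$.

Uncovered coordinates exist only if $\kappa>3/5$ and $h\gtrsim1$. There are $O(h^{2/\beta})$ of them, each with $\lambda_j\eta^2f_j\lesssim\lambda_j\eta^2+1/B$. The indices in $[Ch^{2/\beta},2Ch^{2/\beta}]$ are covered, and each has $\lambda_j\eta^2f_j\gtrsim1/B$. So the uncovered coordinates cost only a constant factor, and $\overline{\mathcal L}_k\gtrsim\mathcal F_k$.

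For the upper bound in (3), bound each summand by $\min\{h\sqrt{\lambda_j},\kappa\}+\eta\sqrt{B\lambda_j}$. For the lower bound, the first summand is $\gtrsim\eta\sqrt B+\min\{h,\kappa\}$. Each summand with $j\le(h/\kappa)^{2/\beta}$ is $\gtrsim\kappa$, because $k\kappa\ge1$. ∎

## C Scaling analysis

*Proof of Theorem 3.2.* Put $g_1=(\beta-2)/(2\beta-2)$, so that $g_1(1-2/\beta)+2/\beta=1-g_1$.

**Lower bound.** Define $u$ by $\mathcal F_K=u^{-2s}$. We may assume $u\ge1$. We have $T\ge u$ and $\kappa K\ge\kappa\tau\ge\sqrt\Lambda$, so (3) gives

$$D\mathcal F_K\gtrsim\frac u{\sqrt\Lambda}+\min\big\{u,\ (\sqrt\Lambda)^{1-2/\beta}u^{2/\beta}\big\}\gtrsim u^{1-g_1}.$$

The last step follows by comparing $\sqrt\Lambda$ with $u^{g_1}$.

If $\alpha<\beta$, the burn-in term forces $\eta K\ge u^{1-\alpha/\beta}$. Hence also $D\mathcal F_K\gtrsim D\eta/\sqrt B\ge u^{1-\alpha/\beta}$. Together these give $D\gtrsim u^{2s+1-g}$, and Theorem 3.1 applies.

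**Upper bound.** Now let $u=D^{1/(2s+1-g)}$, and choose

$$B=1,\qquad K=D,\qquad\eta=u^{-2s},\qquad1-\mu_1=u^{-g},\qquad1-\mu_2=\frac{C\log D}{D}.$$

We claim that $3g<2s+1$. Otherwise $g_1\ge(2s+1)/3$ would give $\beta>4$ and $s<1/4$. At the same time, $\alpha/\beta\ge(2s+1)/3$ would give $s\ge1-3/\beta>1/4$, a contradiction.

For large $D$ we therefore have $\Lambda=u^{2g}$, $T=u$, $\kappa\le3/5$ and $\eta K=u^{1-g}$. The hypotheses of the upper bound hold. The burn-in term is at most $u^{-2s}$ because $g\le\alpha/\beta$. Since $g\le g_1$,

$$\mathcal N_K\lesssim\eta+(\kappa K)^{1-2/\beta}u^{2/\beta}/D\lesssim u^{-2s}\log D.\qquad∎$$

## D Other proofs

### D.1 Signs of the filtered noise

The weights satisfy $\sum_{i<t-l}w_{t,i}\le\mu^l$. Thus the lag $t-i$ is dominated by a geometric variable of mean $\tau$. In particular $|\bar x_t-x_t|\le\tau$, and the last $t_0+1$ weights sum to at least $1/2$.

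Let $\rho_t^2=\mathrm{Var}\,\zeta_t$. Cauchy–Schwarz and $G_t\le\kappa\tau$ give $\rho_t\gtrsim\rho$ for all $t$. For $t\ge t_0$ we have $G_t\ge\kappa\tau/2$, and therefore $\rho_t\asymp\rho$.

We use the following inequality (Chen, Dafnis & Paouris, 2015, Theorem 1(i)). If the correlation matrix of a centered Gaussian vector $(X_i)$ has norm at most $A$, then for nonnegative measurable $f_i$,

$$\mathbb E\prod_if_i(X_i)\le\prod_i\big(\mathbb Ef_i(X_i)^A\big)^{1/A}. \tag{7}$$

**Lemma D.1.** *For deterministic levels $r_i$, let $\xi_i=\mathrm{sgn}(r_i+\zeta_i)-\mathbb E\,\mathrm{sgn}(r_i+\zeta_i)$. For $p>2$ and $R,\delta>0$,*

$$\mathbb P\Big(\exists t\le k:\ \Big|\sum_{i=t}^{k-1}\xi_i\Big|>R+\delta(k-t)\Big)\lesssim\Big(\frac{\Lambda\min\{k,R/\delta\}}{R^2}\Big)^{p/2}.$$

*If $r_i=r\ge\rho$ and only $t\ge t_0$ is considered, then $\Lambda$ may be replaced by $\nu^2/r^2$. The same statements hold with $-\zeta_i$ in place of $\zeta_i$.*

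*Proof.* Consider the matrix expressing $(\zeta_t/\rho_t)_t$ in terms of $(z_i)_i$. Its diagonal entries are at most one. The off-diagonal part of its first $t_0$ rows has squared Frobenius norm at most $t_0\min\{1,b^2t_0\}\lesssim\Lambda$. The other off-diagonal entries are $\lesssim\mu^{t-1-i}\min\{b,\tau^{-1/2}\}$, so they form an operator of norm $\lesssim\sqrt\Lambda$. Hence (7) applies with $A\asymp\Lambda$.

Each $\xi_i$ has sub-Gaussian norm $O(1)$. Taking exponentials for the $f_i$ shows that a sum of $m$ of them has $L^p$ norm $\lesssim\sqrt{\Lambda m}$. In the second case, $\mathbb P(\zeta_i<-r)\le e^{-cr^2/\rho^2}$. The sub-Gaussian norm is then $O(\rho/r)$, and $\Lambda$ becomes $\nu^2/r^2$.

The rest is a standard dyadic argument (Móricz, 1976). Decomposing into dyadic blocks bounds the $L^p$ norm of the maximum over $k-t\le m$ by

$$C\sum_{2^l\le m}(m2^{-l})^{1/p}\sqrt{\Lambda2^l}\lesssim\sqrt{\Lambda m}.$$

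Markov's inequality with $m=k$ gives the first bound. For the second, apply it with $m=2^lR/\delta$ and threshold $2^{l-1}R$, and sum over $l\ge0$. ∎

### D.2 Flat coordinates

**Proof of Lemma B.1.** Call the final time $k$, and fix $R\ge2$. Define a funnel backwards in time by

$$r_k=R,\qquad r_t=r_{t+1}+c_0\min\{1,r_{t+1}/\rho\}.$$

Choose $c_0\le1$ so that $\mathbb E\,\mathrm{sgn}(r_t+\zeta_t)\ge2(r_t-r_{t+1})$ for $t\ge t_0$. Note that $r_i\le r_te^{(t-i)/\rho}$ for $i\le t$.

Consider the four sequences $\mathrm{sgn}(r_i\pm\zeta_i)$ and $\mathrm{sgn}(3r_i\pm\zeta_i)$. Let $\mathcal G$ be the event that their centered sums over $[t,k)$ are at most $r_t/100$ in modulus, for all $t$. On $\mathcal G$, every centered sum starting at $t$ is at most $r_t/50$ in modulus. Lemma D.1 with $p=6$ gives

$$\mathbb P(\mathcal G^c)\lesssim(R_0/R)^3\qquad\text{for }R\ge R_0=\sqrt{\Lambda\min\{k,\rho\}}.$$

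We claim that if $|x_0|\le r_0$, then on $\mathcal G$ we have $|x_t|\le2r_t$ for all $t\le k$. Suppose this holds up to time $t$. The lag bound and $\rho\ge C_0\tau$ give $|\bar x_i|\le3r_i$ for $i\le t$. Hence $-\sigma_i\le\mathrm{sgn}(3r_i-\zeta_i)$. For $i\le u\le t$ it follows that

$$x_u-x_i\le C(u-i)r_i/\rho+r_i/50 .$$

Averaging with the weights $w_{u,i}$ yields $x_u-\bar x_u\le r_u/10$.

Let $u\le t$ be the last time with $\bar x_u\le r_u$; it exists because $\bar x_0=x_0$. For $u<i\le t$ we have $\sigma_i\ge\mathrm{sgn}(r_i+\zeta_i)$, and these signs have nonnegative means. Put $u'=\min\{t+1,u+t_0\}$, so that $r_u\le1.1r_{u'}$. Then

$$x_{t+1}\le1.1r_u+1+r_u/50-2(r_{u'}-r_{t+1})\le2r_{t+1}.$$

The lower bound is symmetric. This proves the claim, and also $|\bar x_k|\le3R$.

The condition $|x_0|\le r_0$ holds when $R\ge|x_0|$. If $|x_0|\le ck$, it already holds for $R\ge|x_0|e^{-ck/\rho}$. Indeed, either the funnel widens geometrically during the first $k/2$ backward steps, or it reaches $\rho$ and afterwards gains $c_0$ per step. Integrating the tail bound over $R$ finishes the proof. ∎

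**Proof of Lemma B.2.** Let $Z=m^{-1/2}\sum_{i=t-m}^{t-1}z_i$. We first show that, for $t-m\le i<t$,

$$\mathbb E\big[(1+|Z|)\mathbf 1\{\sigma_i\ne\mathrm{sgn}\,\zeta_i\}\big]\lesssim X/\rho. \tag{8}$$

If $\Lambda=\kappa^2\tau^2$, put $i'=i$ and $R=|\bar x_i|$. If $\Lambda=\tau$, put $i'=(i-t_0)_+$ and $R=|x_{i'}|+3\tau$. In both cases:

- $R$ is determined by $(z_l)_{l<i'}$, and $\|R\|_2\lesssim X$;
- a mismatch of signs implies $|\zeta_i|\le R$;
- given $(z_l)_{l<i'}$, the standard deviation of $\zeta_i$ is $\gtrsim\rho$.

Write $Z=Z_0+aG+Z_1$. Here $Z_0$ depends on $(z_l)_{l<i'}$, $G$ is the standardized innovation of $\zeta_i$, and $Z_1$ is independent of that past and of $G$. Each part has variance at most one. A mismatch confines $G$ to an interval of length $O(R/\rho)$. Since $(1+|w|)e^{-w^2/2}$ is bounded, the left side of (8) is $\lesssim\mathbb E[(1+|Z_0|)R]/\rho\lesssim X/\rho$.

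The first assertion now follows from $\mathbb E\,\mathrm{sgn}\,\zeta_i=0$. For the second, note that

$$\mathbb E[Z\,\mathrm{sgn}\,\zeta_i]=\sqrt{2/\pi}\,\mathrm{Cov}(Z,\zeta_i)/\rho_i .$$

This is nonnegative, and it is $\gtrsim\sqrt{\Lambda/m}$ for $i\ge t-m+t_0$. As $Z$ is independent of $x_{t-m}$,

$$\|x_t\|_2\ge-\mathbb E[Zx_t]=\sum_{i=t-m}^{t-1}\mathbb E[Z\sigma_i]\ge c\sqrt{\Lambda m}-CmX/\rho.\qquad∎$$

### D.3 Confinement

**Proof of Lemma B.3.** Take $r=C\tau\ge\rho$ so that $\mathbb E\,\mathrm{sgn}(r+\zeta_i)\ge1/2$ for $i\ge t_0$. Whenever $x_i\ge r+\tau$, we have $\sigma_i\ge\mathrm{sgn}(r+\zeta_i)$. Considering the last time $i\ge t_0$ at which $x_i<r+\tau$ gives

$$x_t\le r+\tau+1+\max_{t_0\le u\le t}\sum_{i=u}^{t-1}\big(-\xi_i-\tfrac14\big).$$

If there is no such time, the bound still holds, because $(t-t_0)/4\ge|x_0|+t_0$. By Lemma D.1 and symmetry,

$$\mathbb P(|x_t|>r+\tau+1+R)\lesssim\big(\nu^2/(\tau^2R)\big)^p .$$

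Finally, $y_t$ is $G_t\bar x_t$ plus a Gaussian of standard deviation at most $\kappa\nu\sqrt\tau$. All three claims follow from these two facts and (6). ∎

### D.4 Energy

**Proof of Lemma B.4.** In Steps 1–4, expectations and norms are conditional on the past. Put

$$\omega=S^2/n\in[\kappa,S],\qquad \chi=e^{-|y|/n},\qquad\mathcal B=\{|y|>C_1\kappa\tau^2\}.$$

Off $\mathcal B$, (5) and (6) give $\varepsilon^2y^2/\kappa\lesssim y\varphi$. We write $\iota$ for a small constant to be chosen later.

**Step 1: the energy.** Let $a=\mu_1/2$ and $\hat y=y-(1-a)\kappa x-a\mu q$. Define

$$W=\frac{(1-a)\kappa x^2}2+\frac{q^2}{4\kappa}+F(\hat y),\qquad U=n+W,\qquad V_0=W^2+nW+x^2+V_* .$$

Note that $V_*\gtrsim n+\bar S^2$. Since $|\hat y-y|\le\kappa|x|+|q|\lesssim\sqrt{\kappa W}$, (5) gives

$$1+W\asymp1+\kappa x^2+q^2/\kappa+F(y),\qquad y\varphi\lesssim U\varphi^2\lesssim1+W,\qquad y^2\lesssim W^2+nW+n. \tag{9}$$

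Expanding with (4),

$$W'-W=\sigma(\hat y-y)+F(\hat y')-F(\hat y)-\frac{(1-\mu^2)q^2}{4\kappa}-a\mu\varepsilon\nu qz+\frac{(1-a)\kappa+ab(\sigma+\varepsilon\nu z)^2}2 .$$

Also $\hat y'=\tilde y+a(1-\mu^2)q+\vartheta$, where

$$\tilde y=(1-(1-a)\varepsilon)y,\qquad\vartheta=-\gamma\sigma+b(1+a\mu\varepsilon)\nu z,\qquad\gamma=1-(1-a)\kappa-a\mu b\in[1-\kappa,1].$$

We use three inequalities.

- Convexity gives $F(y)-F(\hat y)\le-\varphi\cdot(\hat y-y)$.
- Concavity of $\varphi$ on $[0,\infty)$ gives $\varphi(\tilde y)/\varphi\in[1-\varepsilon,1]$. Hence $F(\tilde y)\le F(y)-\varepsilon y\varphi/8$.
- The term $a(1-\mu^2)q$ changes $F$ by at most $(1-\mu^2)q^2/(8\kappa)+\varepsilon\kappa$.

Let $J=F(\tilde y+\vartheta)-F(\tilde y)-\varphi(\tilde y)\vartheta$. We obtain $W'-W\le-\Gamma+\Delta$, where $\Gamma=\frac\varepsilon8(q^2/\kappa+y\varphi)$ and

$$\Delta=(\sigma-\varphi)(\hat y-y)+\varphi(\tilde y)\vartheta+J-a\mu\varepsilon\nu qz+\kappa\big(\tfrac12+\varepsilon+\varepsilon\nu|z|+\varepsilon^2\nu^2z^2\big).$$

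To bound $J$, we use

$$|\varphi(w+\vartheta)-\varphi(w)|\lesssim\frac{1+|\vartheta|}n\,e^{2(|\vartheta|-|w|)/n}.$$

For $\nu\ge1$ this follows from the Gaussian form of $\varphi'$. For $\nu<1$ it follows from $|\varphi(w)-\mathrm{sgn}\,w|\lesssim e^{-2|w|/n}$. Since $|\vartheta|\lesssim S(1+|z|)$, we get $\|J\|_p\lesssim\omega\chi$. The Gaussian tail also gives $\|\sigma-\varphi\|_p^2\lesssim\chi$, and in particular $1-\varphi^2\lesssim\chi$.

With $e_0=\kappa(\varepsilon\nu+\varepsilon^2\nu^2)$, it follows that

$$\mathbb E\Delta\le(\tfrac32\kappa-1+\varepsilon)\varphi^2+C\omega\chi+e_0,$$

$$\|\Delta\|_p\lesssim\sqrt{\kappa W\chi}+S|\varphi|+\omega\chi+\varepsilon\nu\sqrt{\kappa W}+\kappa+e_0 .$$

Let $Z=S^2+\omega U\chi+e_0U$. By (6) and (9), $U\chi\lesssim n+\kappa x^2\chi$. By (6) and $\varepsilon\le\kappa$, we have $e_0n\lesssim S^2$ and $e_0^2/\varepsilon\lesssim S^2$. Young's inequality then gives

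$$Z\le C\omega\kappa x^2\chi+\iota\varepsilon W^2+C_\iota S^2,\qquad Z\lesssim V_0. \tag{10}$$

Checking term by term, with $UW\lesssim V_0$ and $U^2\varphi^2\lesssim V_0$, we find $\|\Delta\|_p^2\lesssim Z$ and $U^2\|\Delta\|_p^2\lesssim V_0Z$.

For $\tau_0\ge20$ large enough, $2\Gamma\le U$. Hence $U'^2\le U^2-U\Gamma+2U\Delta+2\Delta^2$, and so

$$U'^2-U^2\le-U\Gamma+(3\kappa-2+2\varepsilon)U\varphi^2+CZ+\xi_1, \tag{11}$$

where $\xi_1$ is centered and $\|\xi_1\|_5^2\lesssim V_0Z$. Off $\mathcal B$ we have $\kappa x^2\lesssim q^2/\kappa+y\varphi$. There, (9) gives $U\Gamma\ge c\varepsilon(W^2+nW)-CS^2$.

**Step 2: a cross term.** Let $P=(1+\kappa)x^2/2-xy$. By (4),

$$P'-P=-\kappa x^2+\varepsilon xy+\mu\sigma y-b\nu xz+b\nu\sigma z-\tfrac{1-\kappa}2. \tag{12}$$

The mean of the right side is at most $-\kappa x^2/2+\varepsilon^2y^2/(2\kappa)+y\varphi+S$. Its centered part has $L^5$ norm $\lesssim S\sqrt{V_0}$.

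**Step 3: time spent near the switching point.** This step is used only when $\kappa n\gtrsim1$. For $u\in[1,n]$, let $\ell=u+S^2/u$ and $\psi(w)=\min\{1,e^{-w/\ell}\}$. Since $b^2\nu^2\le u\ell$, we have $\mathbb Ee^{-(u+b\nu z)/\ell}\le e^{-u/(2\ell)}$. Hence the gain

$$G(w)=\psi(w)-\mathbb E\psi(w+u+b\nu z)$$

is nonnegative everywhere. For $w\ge0$ it satisfies

$$G(w)\ge e^{-w/\ell}\big(1-e^{-u/(2\ell)}\big)+\mathbb E(-w-u-b\nu z)_+/\ell .$$

If $S\le Cu$, the first term is $\gtrsim1$ on $[0,u]$. Otherwise $b\nu\ge S/4$ by (6), and the second term is $\gtrsim S/\ell$ on $[0,S]$. In both cases $\int_0^nG\gtrsim u$.

Let $\Phi_u$ be the convolution of $\psi$ with the density $e^{-|w|/n}/(2n)$. Convolving the gain gives

$$\mathbb E\Phi_u(w+u+b\nu z)\le\Phi_u(w)-c(u/n)e^{-|w|/n}. \tag{13}$$

The function $\Phi_u$ is decreasing, takes values in $[0,1]$, and satisfies

$$|\Phi_u'|\le\min\{1/\ell,1/n\},\qquad|w\Phi_u'(w)|\lesssim1,\qquad|u\,\partial_u\Phi_u|\lesssim1 .$$

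In particular, $\Phi_u(\mu w)\le\Phi_u(w)+C\varepsilon$. Now define

$$Q=R\,\Phi_u(y\,\mathrm{sgn}\,x),\qquad R=S^2|x|+\omega\kappa x^2,\qquad u=\min\{n,\max\{1,\kappa|x|/2\}\}.$$

As a function of $x$, $Q$ is continuous and has derivative $O(S^2+S\kappa|x|)$.

By symmetry, take $x>0$. Then $y'\ge\mu y+u+b\nu z-2\cdot\mathbf 1_{\kappa x<2}$. When $\kappa x<2$, the last term costs at most $2R/n\lesssim S^2/(\kappa n)\lesssim S^2$. Since $Ru/n\gtrsim\omega\kappa x^2$, (13) gives

$$Q'-Q\le-c\,\omega\kappa x^2\chi+C(S^2+S\kappa|x|+\varepsilon R)+\xi_2. \tag{14}$$

Here $\xi_2$ is the centered part of $R\,\Phi_u(\mu y+u+b\nu z)$. The Lipschitz bound gives

$$\|\xi_2\|_5\lesssim S^3|x|/\ell+S\kappa x^2\lesssim S(|x|+\kappa x^2)\lesssim S\sqrt{V_0}.$$

Young's inequality and $S/\kappa\lesssim n$ give $R\le\iota W^2+C_\iota S^2n^{2/3}$. By (6), $S^2n^{2/3}\lesssim V_*$.

**Step 4: the Lyapunov function.** For constants $c_1>0$, $M\ge0$ and $M'\ge1$, put

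$$V=U^2-n^2+c_1P+MQ+M'V_* .$$

We have $P\ge x^2/4-y^2$ and $Q\ge0$. For small $c_1$, (9) therefore gives $V\gtrsim V_0$ and $V\ge M'V_*/2$, uniformly in $M$. Once $M$ and $M'$ are fixed, also $V\lesssim V_0$.

If $\kappa\le3/5$, the coefficient of $U\varphi^2$ in (11) is at most $-1/10$. If $\kappa>3/5$, we may replace it by $-1/10$ at the cost of $C(1+W)\le\iota\varepsilon W^2+C_\iota\tau$.

Off $\mathcal B$, for small $c_1$, the term $-U\varphi^2/10$ absorbs the $y$-terms from Step 2. Together with $-c_1\kappa x^2/2$, it leaves $-cW+C$. On $\mathcal B$ we use $\varepsilon^2y^2/\kappa\le\varepsilon y^2\lesssim\varepsilon V_0$ instead. Note also that $\varepsilon x^2\lesssim W$ and $\varepsilon V_*\le\bar S^2$.

Adding (11), (12) and (14), and using (10), we get $V'\le V-m_-+m_++\xi$. Here $\xi$ is centered, $m_+\ge0$, and

$$m_-=c(\varepsilon V_0+W)+cM\omega\kappa x^2\chi,$$

$$m_++\|\xi\|_5^2/V\le C\omega\kappa x^2\chi+\iota(\varepsilon W^2+W)+C_{\iota,M}\bar S^2+C\varepsilon V_0\mathbf 1_{\mathcal B}.$$

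The constants $c,C$ do not depend on $\iota,M,M'$. We choose $M'$ last, so that $C_{\iota,M}\bar S^2\le V$. Then $m_+$ and $\|\xi\|_5$ are $O(V)$, uniformly in $M$.

For $L>0$, let $\Psi_L(v)=v_+^5/(v_++L^2)$. For $v>0$, the ratio $\Psi_L/v^4$ increases, $\Psi_L/v^5$ decreases, and $|\Psi_L''|\lesssim\Psi_L/v^2$. The point $V-m_-+m_+$ is nonnegative, since it is at least $\mathbb EV'$. Taylor's formula at this point gives

$$\mathbb E\Psi_L(V')\le\Psi_L(V)\Big(1+\frac{-m_-+Cm_++C\|\xi\|_5^2/V}{V}\Big).$$

Take $\iota$ small. It remains to absorb $C\omega\kappa x^2\chi$.

- If $\omega\le c_2$ for a small constant $c_2$, the term $cW$ absorbs it. We take $M=0$.
- If $\omega>c_2$, we take $M$ large. This needs $\kappa n\gtrsim1$, which is clear for $\kappa\ge\kappa_0$. For $\nu\ge\nu_0:=4/c_2$ it follows from $c_2<\omega\le c_2/2+2\kappa^2\nu$.

We conclude that, uniformly in $L$,

$$\mathbb E\Psi_L(V')\le\Psi_L(V)\Big(1-c\varepsilon-\frac{cW}V+\frac{C\bar S^2}V+C\varepsilon\mathbf 1_{\mathcal B}\Big). \tag{15}$$

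**Step 5: the last iterate.** Let $\delta=\bar S^2/\sqrt{V_*}$, and let $A$ be a large constant. For $V\ge AV_*$ we have $V\lesssim W^2+(n+1/\kappa)W$. Checking the two cases in the definition of $V_*$ gives

$$\varepsilon V+W\gtrsim\delta\sqrt V\ge\sqrt A\,\bar S^2 .$$

So for $V\ge AV_*$, the factor in (15) is at most $1-c\varepsilon-c\delta/\sqrt V+C\varepsilon\mathbf 1_{\mathcal B}$.

Fix the final time $t$, and put $L_i=\sqrt{V_*}+c'\delta(t-i)$ with $c'$ small. Since $|\partial_L\log\Psi_L(V)|\le V^{-1/2}$, replacing $L_i$ by $L_{i+1}$ costs a factor of at most $e^{c'\delta/\sqrt V}$. The drift absorbs this factor when $V\ge AV_*$. When $V<AV_*$, the total relative increase is $O(\bar S^2/V_*)$. Taking full expectations,

$$\mathbb E\Psi_{L_{i+1}}(V_{i+1})\le(1-c\varepsilon)\,\mathbb E\Psi_{L_i}(V_i)+\frac{C\bar S^2V_*^4}{L_i^2}+C\varepsilon\,\mathbb E[V_i^4\mathbf 1_{\mathcal B_i}].$$

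Iterate from $i=\lfloor t/2\rfloor$. We bound the three contributions in turn.

- Lemma B.3 gives $\|V_i\|_8\lesssim\kappa^2\tau^4$. The initial term is therefore $O(1)$, because $t\ge C\tau\log2\tau$.
- Since $\sum_iL_i^{-2}\lesssim\bar S^{-2}$, the second contribution is $O(V_*^4)$.
- By Lemma B.3 again, $\mathbb E[V_i^4\mathbf 1_{\mathcal B_i}]\lesssim(\kappa^2\tau^4)^4(\nu^2/\tau^3)^{16}$. If $V_*=\tau\bar S^2$, this is $O(V_*^4)$, because $V_*\ge\kappa^2\tau^4\cdot\nu^2/\tau^3$. Otherwise $n\le\tau$, and it is $O(1)$.

Hence $\mathbb EV_t^4\lesssim\mathbb E\Psi_{L_t}(V_t)\lesssim V_*^4$. Since $I\lesssim1+W$, the lemma follows. ∎

### D.5 Noise floors of sharp coordinates

**Proof of Lemma B.5.** Here $\bar S\asymp S\asymp b\nu$ and $1/\kappa\le n$. The constants below do not depend on $C_2$ once it is large. Lemma B.4 gives

$$\|I_t\|_4\lesssim\min\{\sqrt{V_*},V_*/n\}\lesssim I_*:=\min\{S^2,\sqrt\tau S,\tau S^2/n\}\asymp\kappa\min\{\kappa\nu^2,\nu\sqrt\Lambda\}.$$

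This proves the upper bound.

For the lower bound, let $Y(x,y)=\kappa x^2/2+\mathbb E_z|y+\nu z|$. The function $Y^2$ is jointly convex, and $\partial_y^2Y^2=2\varphi^2+2Y\varphi'\gtrsim1$. Condition on the past. One value of $\sigma$ is taken on the whole of $\{z>0\}$ or of $\{z<0\}$, so $\mathbb E\,\mathrm{Var}(z\mid\sigma)\gtrsim1$. Apply Jensen's inequality first given $\sigma$, and then over $\sigma$:

$$\mathbb EY'^2\ge Y(x-\varphi,\ y+q-\varphi)^2+cS^2\ge Y^2-2Y(\varphi^2+\varepsilon y\varphi)+cS^2 .$$

Sum over the window. The boundary term is $O(V_*)=O(\tau S^2)$, which is negligible for large $C'$. By (5),

$$S^2\lesssim(1+\varepsilon n)\langle I\rangle+\varepsilon\langle I^2\rangle .$$

Cauchy–Schwarz gives $\langle I^2\rangle\lesssim\langle I\rangle^{1/2}I_*^{3/2}$. Also $I_*(1+\varepsilon n+\varepsilon I_*)\lesssim S^2$. Therefore $\langle I\rangle\gtrsim I_*$.

It remains to pass from $I$ to $x$. By (5) and (6), $\|y_t\|_2^2\lesssim I_*(n+I_*)\lesssim\kappa\tau^2I_*$. Hence $\mathbb E|P_t|\lesssim\tau I_*$. Averaging (12) and using $\mathbb E[\sigma z]\ge0$, we get

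$$I_*\lesssim\langle I\rangle\lesssim\langle\kappa x^2\rangle+\sqrt{I_*\langle\kappa x^2\rangle}+1+\tau I_*/N .$$

Since $I_*\gtrsim\kappa\nu\ge C_2$, the last two terms are absorbed for large $C_2$ and $C'$. Thus $\langle\kappa x^2\rangle\gtrsim I_*$. ∎

**Proof of Lemma B.6.** Now $S\asymp1$ and $V_*\lesssim1/\kappa$. Lemma B.4 gives $\|x_i\|_8+\|y_i\|_8\lesssim\kappa^{-1/2}$ and $\|q_i\|_8\lesssim\kappa^{1/2}$.

Let $H(y)=\cosh(ay)-1$, where $a=c'/n$ with $c'$ small. Given the past, $y'$ has mean $y+q-\varphi$, and its fluctuation has sub-Gaussian norm $O(1)$. When $|q|\le1/4$,

$$\mathbb EH(y')\le H+a\sinh(ay)(q-\varphi)+Ca^2(1+H)\le(1-ca)H+Ca(q^2+a).$$

To check the second inequality, use $H\lesssim\sinh(ay)\varphi$ if $|\varphi|\ge2|q|$. Otherwise $|y|\lesssim\nu|q|$, and both $H$ and $|q\sinh(ay)|$ are $O(q^2)$.

Iterate over the last $m=\lceil C\kappa^{-1}\log(2/\kappa)\rceil\lesssim\tau\log2\tau$ steps. Restrict to the event $\mathcal G$ that $|y|\le1/\kappa$ at the start and $|q|\le1/4$ throughout. Since $a/\kappa\gtrsim1$,

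$$\mathbb E[H(y_t)\mathbf 1_{\mathcal G}]\lesssim e^{a/\kappa-cam}+\kappa+a\lesssim1/n .$$

Also $\mathbb P(\mathcal G^c)\lesssim m\kappa^4\lesssim\kappa^2$, so $\mathbb E[y_t^2\mathbf 1_{\mathcal G^c}]\lesssim1$. As $y^2\le2H/a^2$, we obtain $\mathbb Ey_t^2\lesssim n$.

Next, (4) gives $y'-x'=(1-\kappa)(y-x)+by+b\nu z$. Unrolling this for $m$ further steps yields $\|y_t-x_t\|_2\lesssim\sqrt n+\nu\sqrt\kappa\lesssim\sqrt n$. This proves the upper bound.

For the lower bound, let $l=\lfloor c\nu\rfloor$ and write

$$x_t=x_{t-l}-\sum_{i=t-l}^{t-1}(\sigma_i-\varphi_i)-\sum_{i=t-l}^{t-1}\varphi_i .$$

We have $\|\varphi_i\|_2\lesssim\|y_i\|_2/\nu\lesssim\nu^{-1/2}$. The first sum is orthogonal to $x_{t-l}$, and for large $\nu$ its variance is at least $l/2$. Hence $\|x_t\|_2\ge\sqrt{l/2}-Cl/\sqrt\nu\gtrsim\sqrt\nu$. ∎

## E Concluding remarks

Momentum enters the scaling law in two ways. It multiplies the intrinsic time by $\sqrt\Lambda$, and it caps the additional noise of each sharp coordinate at $\kappa/B$. Lion can tune these two effects separately, which is the source of its better data exponent.

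We have kept the diagonal covariance, Gaussian gradient noise and constant learning rate of Li et al. Within that model, three ranges remain open:

- the transient between burn-in and condition (2);
- $\kappa>3/5$, when $\eta^2\tau$ is much larger than $\mathcal F_k$;
- the upper bound as $\kappa\to0$ with $\eta\sqrt B\gtrsim1$.
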